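# At the Edge of the Trap: Critical Bursts and Lifetimes of FCFS Agent Servers with Large Prefix Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-come-first-served (FCFS) agent server that needs prefix reuse to carry its load eventually loses that reuse. We determine how large a burst it can absorb, how long it lasts without one, and how much the eviction rule matters. Our model is a stochastic engine with boundedly many requests in service, private prefixes, bounded turn counts and finite-mean tool times. The load lies between the all-miss and all-hit capacities, and the pool size $M$ tends to infinity with everything else fixed.

The largest burst that any eviction rule can absorb has a sharp threshold, linear in $M$, and online rules attain it. Near the all-miss capacity it equals the value of a perpetuity: one pool of saved work per FIFO round, discounted at the Perron root of the trap. Under LRU the time to spontaneous collapse is $\exp(IM+o(M))$, and we give a variational formula for $I$. As the all-miss load $\rho$ falls to 1, LRU's burst threshold and exponent stay bounded, whereas the optimal ones grow like $1/(\rho-1)$ and $\log(1/(\rho-1))$, with explicit constants. Finally, at any fixed pool size and under any eviction rule, the engine converges almost surely to the self-similar regime of the all-miss fluid model.

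## 1 Introduction

Each turn of an LLM agent extends the context of the turn before. If the engine still holds that context's key–value (KV) state, the turn is cheap. Otherwise the context is recomputed. A long queue causes evictions, and evictions lengthen the queue. Lu et al. [3], Valse and Jannesari [1] and Huang and Liu [4] observed that a short burst can start this loop and leave the engine trapped.

Valse and Jannesari analysed the trapped state through *model F*, a FIFO fluid in which every turn misses. Its cycles obey a renewal recursion with a Perron root $z>1$. Model F contains no cache, and their estimates of the critical burst and of collapse from an empty engine are heuristic. Valse, Samani and Jannesari [2] then proved that an FCFS engine with least-recently-used (LRU) eviction collapses almost surely above the all-miss capacity. They note that their theorem gives no deadline.

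**The question.** If collapse is certain, an operator needs to know what burst causes it, how long the engine lasts otherwise, and what a better eviction rule would buy. The difficulty is that the cache changes its own request sequence: a miss delays the queue, and new sessions enter during the delay. The state is also the whole ordered queue, which does not mix on the time scale of a collapse.

**Contributions.** We work in the FCFS model of §2, which has boundedly many requests in service. Results (1)–(3) are limits as the pool grows.

1. **The largest burst any rule can absorb** (Theorem 1). A scalar recursion gives the threshold. Above it even a clairvoyant rule is trapped, and below it an online rule recovers. The threshold has a closed-form upper bound that is exact near the all-miss capacity.
2. **The basin and lifetime of LRU** (Theorem 2). We find the exponent of the time to collapse at every load between the two capacities. The burst threshold is sharp at all but countably many loads.
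3. **The longest possible lifetime** (Theorem 3). We bound the exponent of every online rule, and show that the bound is asymptotically attained near the all-miss capacity. There LRU is worse by an unbounded factor. Near the all-hit capacity it is within an explicit constant, 1.08 for the workload of [1].
4. **Convergence to model F** (Theorem 4). The stochastic engine reaches the self-similar regime under every eviction rule. Convergence was left open in [1].

## 2 Model C and the critical burst

**Workload.** A session has $T\le K$ turns, where $K\ge2$. Write $p_m=P(T=m)$ and $G_k=P(T\ge k)$, and assume $p_K>0$. Turn $k$ leaves $e_k$ tokens of KV, with $0=e_0<e_1\le\dots\le e_K$. It costs $c_k$ seconds on a miss and $h_k>0$ on a hit, where $h_1=c_1$ and $h_k<c_k$ for $k\ge2$. The saving per reused token and its running maximum are
$$s_k=\frac{c_k-h_k}{e_{k-1}}\quad(k\ge2),\qquad \sigma_n=\max_{2\le k\le\min(n,K)}s_k,\qquad \sigma=\sigma_K .$$

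**Model C.**

- **(C1)** Sessions arrive as a Poisson process of rate $\lambda$. Their turn counts and tool times are i.i.d. across sessions, and tool times have finite mean. Each turn joins a single queue and is *pending* until it completes.
- **(C2)** Requests are admitted in joining order. They start service in that order, at or after admission, and complete within a fixed time $D$ of starting. The server works at total rate one whenever a request is pending.
- **(C3)** The pool holds $M$ tokens. An admitted turn $k$ holds $e_k$ of them, which become idle when it completes. Sessions share no tokens, and evicted tokens are lost. A follow-up turn $k$ that finds $r\le e_{k-1}$ of its tokens at admission costs $c_k-s_kr$.

Processor sharing among a bounded number of the oldest requests satisfies (C2).

A *policy* chooses admission times, service rates and evictions. It is *online* if its actions up to time $t$ depend only on independent randomness and on the sessions that have arrived by $t$. It may know those sessions' turn counts and tool times. *LRU* is any online policy that evicts only to make room for an admission, taking the longest-idle tokens first. Under LRU, the tokens of finished sessions stay until evicted.

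**Loads.** Let $W_m=\sum_{k\le m}c_k$ and $H_m=\sum_{k\le m}h_k$. Put
$$\lambda_{\rm miss}=\frac1{EW_T},\qquad \rho=\frac{\lambda}{\lambda_{\rm miss}},\qquad \bar k=\frac{\sum_kkc_kG_k}{EW_T},\qquad v=\frac{EW_T^2}{EW_T}.$$
Define $\lambda_{\rm hit},\rho_h,\bar k_h,v_h$ in the same way from $h$ and $H$. Unless stated otherwise,
$$\lambda_{\rm miss}<\lambda<\lambda_{\rm hit}.$$
With $a_k=\lambda c_kG_k$, the Perron root $z>1$ solves $\sum_ka_kz^{-k}=1$. Let $N(t)$ count the sessions present. "With high probability" refers to $M\to\infty$ with the workload, $\lambda$ and $D$ fixed.

**Bursts.** A *burst of size $y$* puts $\lfloor\lambda yM\rfloor$ fresh sessions, that is, $yM$ seconds of traffic, into an empty engine at time 0. It *traps* the engine if a request is pending at every later time. Otherwise the engine *heals*.

Suppose that $x_kM$ requests of each turn $k$ are pending together. Their least possible cost is $M\Psi(x)$, where
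$$\Psi(x)=c\cdot x-\max\Big\{\sum_{k\ge2}s_kr_k:\ 0\le r_k\le e_{k-1}x_k,\ \sum_k r_k\le1\Big\}.$$
Define
$$\Delta_0=y,\qquad \Delta_n=\Psi\big((\lambda G_k\Delta_{n-k})_{k\le K}\big)\quad(n\ge1), \tag{1}$$
with $\Delta_n=0$ for $n<0$. Let $y^*$ be the supremum of the $y$ for which $(\Delta_n)$ is bounded.

**Theorem 1 (the largest absorbable burst).** *In model C:*

*(a) With high probability, a burst of size $y>y^*$ traps every policy, online or not. If $y<y^*$, some online policy heals with high probability.*

*(b) We have*
$$0<y^*\le\sum_{n\ge2}\sigma_nz^{-n}, \tag{2}$$
*with equality for all $\rho$ close enough to 1. In particular $y^*\sim\sigma\bar k/(\rho-1)$ as $\rho\downarrow1$.*

The burst acts as a debt that compounds by a factor $z$ per round. The cache repays at most $\sigma_nM$ in round $n$, and (2) is the present value of those payments.

If all $s_k$ are equal, the bound is $\lambda\sigma M/(z(z-1))$ sessions, where $\sigma M$ is the time to recompute one pool. For illustration, the 300k-token engine of [1] at its higher test rate has $\lambda\approx0.118$/s, $z\approx1.0225$ and a pool turnover time of about 26 s. These values give about 130 sessions. The boundary measured there under LRU was 40 to 60.

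## 3 The lifetime of the good state

Start the engine empty, and let the *collapse time* $\tau$ be the first time that $N(t)\ge CM$. Statements about $\tau$ hold for every sufficiently large constant $C$, which may depend on everything except $M$. Under an online policy, with high probability the server never idles after $\tau$ (§A.6).

**Plans.** A round is the time needed to serve the requests pending at its start. Cut the first round into $R$ cells. The requests that join in cell $i$ are served in cell $i+R$. A plan prescribes a duration and arrivals for each cell, in units of $M$.

Formally, take numbers $d_i\ge0$ (durations) and $b_{i,m}\ge0$ (arrivals with $m$ turns) for $i\ge0$, with $b_{i,m}=0$ for $i<0$. Put
$$x_{i,k}=\sum_{m\ge k}b_{i-kR,m},\qquad \Phi_i=\sum_{i-R<j<i}e\cdot x_j . \tag{3}$$
Thus $x_i$ counts the requests served in cell $i$, and $\Phi_i$ measures the KV queued ahead of them when they joined. Round $n$ consists of cells $nR,\dots,nR+R-1$. The numbers form a *plan of lag $R$* if $d_i\le w_i$ for all $i\ge R$, where $w_i$ is given by one of two rules.

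- In an **LRU plan**, $w_i=c\cdot x_i$ if $\Phi_i>1$, and $w_i=h\cdot x_i$ otherwise.
- In a **universal plan**, $R=1$ and $w_i=\Psi(x_i)$.

A plan *escapes* if its total arrivals per round are unbounded. Its *seed* is $\sum_{i<R}d_i$. Its *cost* is
$$\sum_{i,m}\ell(b_{i,m},\lambda p_md_i),\qquad \ell(b,\mu)=\sup_{\theta\ge0}\{\theta b-\mu(\mathrm e^\theta-1)\}. \tag{4}$$
Here $\ell(b,\mu)=b\log(b/\mu)-b+\mu$ for $b>\mu$, and $\ell(b,\mu)=0$ otherwise.

Let $I_{\rm LRU}(y)$ and $I^*(y)$ be the infimal costs of escaping LRU plans and escaping universal plans with seed at most $y$. Let $I_{\rm LRU}$ and $I^*$ be their limits as $y\downarrow0$. Let $y_{\rm LRU}(\lambda)$ be the infimal seed of an escaping LRU plan of cost zero. It is non-increasing in $\lambda$.

**Theorem 2 (LRU).** *In model C under LRU, $y_{\rm LRU}$ and $I_{\rm LRU}$ are positive and finite, and the following hold.*

*(a) With high probability, a burst of size $y>y_{\rm LRU}(\lambda)$ traps the engine, and after a burst of size $y<y_{\rm LRU}(\lambda+)$ it heals. The two thresholds agree for all but countably many $\lambda$.*

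*(b) $M^{-1}\log\tau\to I_{\rm LRU}$ in probability.*

*(c) As $\lambda\downarrow\lambda_{\rm miss}$, both $y_{\rm LRU}$ and $I_{\rm LRU}$ stay bounded. As $\lambda\uparrow\lambda_{\rm hit}$,*
$$I_{\rm LRU}\sim\frac{2\bar k_h(1-\rho_h)}{\lambda v_h\sum_kG_ke_k}.$$

The limits do not depend on the tool-time law, on $D$ or on the admission times.

**Theorem 3 (the longest lifetime).** *In model C, let $\delta>0$.*

*(a) Every online policy has $\tau\le\exp((I^*+\delta)M)$ with high probability.*

*(b) As $\rho\downarrow1$,*
$$I^*\sim\frac{2\sigma\bar k}{v}\log\frac1{\rho-1}.$$
*For each $\rho$ close enough to 1, some online policy has $\tau\ge\exp((1-\delta)I^*M)$ with high probability.*

*(c) As $\lambda\uparrow\lambda_{\rm hit}$, $\ \limsup I^*/I_{\rm LRU}\le\sum_kG_ke_k\big/\sum_kG_ke_{k-1}$.*

The eviction rule can therefore change greatly when the trap is entered. It has no effect on the growth rates inside it.

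**Theorem 4 (convergence to model F).** *In model C, started empty, fix any $M$, any $\lambda>\lambda_{\rm miss}$ and any policy, online or not. Almost surely, a request that joins at time $t$ completes at $zt+o(t)$. Moreover, $\lambda G_kz^{-k}t+o(t)$ turns of index $k$ complete by time $t$, and $N(t)/t\to\lambda(1-Ez^{-T})$.*

**Proof idea.** An extra arrival changes all later event times, so sample paths are hard to compare in real time. Indexed by cells, the system is monotone: extra sessions cause extra misses, which lengthen cells, and longer cells receive more arrivals. A plan therefore needs to specify only lower bounds, and the engine follows it with probability about $\exp(-M\cdot\text{cost})$.

Conversely, every LRU collapse yields a plan. The main obstacle is a path that hovers near the cache cliff for arbitrarily many rounds. We show that such a path can be pushed into escape at vanishing extra cost. This avoids any need for uniqueness of the discontinuous fluid dynamics, or for a description of their unstable orbits.

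## 4 Related work

**The prefix-cache trap.** Following FIFO orbits is the idea of [1], and (1) adds a cache to the recursion found there. The self-similar regime is a steady solution in the sense of Khanin et al. [5]. Lu et al. [3] locate an unstable equilibrium in a fluid model with an empirical hit curve. Huang and Liu [4] observe that a larger pool raises the trigger size without removing the failure.

The closest rigorous work is [2]. It proves almost sure collapse under LRU with at least linear growth, and reports lower bounds on the collapse time in a calibrated processor-sharing model. The miss half of our Lemma 1 is its miss certificate, a form of the LRU stack property [6]. Our Lemma 4 extends its drift argument to arbitrary eviction. Its service rule is more general than (C2). As far as we know, the thresholds, exponents and optimality statements above are new.

**Metastability.** The trap is a form of thrashing [7] and a metastable failure [8]. Exponential exit times go back to Freidlin and Wentzell [9]. They were studied for ALOHA in [10] and for density-dependent branching in [11]. Those systems have finite-dimensional states, whereas here the state is an ordered queue and the drift is discontinuous. The push in Lemma 6(c) resembles sprinkling in percolation.

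**Eviction.** Belady's optimality theorem [12] concerns a fixed request sequence. Eviction by cost per unit size is standard [13]. Our rules apply it separately in each cell. The discounting in (2) is that of Fisher's reproductive value [14].

## 5 Limitations

Theorems 1–3 take $M\to\infty$ first. In that limit, running requests and sessions in tool calls need a vanishing share of the pool. The pools measured in [1] hold only tens of contexts and both shares are large there, so the numbers in §2 are not a test.

We do not cover processor sharing among a pool's worth of requests, shared prefixes, preemption or reordering. The exponent $I_{\rm LRU}$ is variational at intermediate loads. We show that $I^*$ is attained only asymptotically as $\rho\downarrow1$. We do not know whether the exceptional set in Theorem 2(a) is empty.

## 6 Conclusion

In model C, memory buys a burst tolerance linear in $M$ and a lifetime exponential in $M$. Near the all-hit capacity, a better eviction rule improves the exponent by a bounded factor. Near the all-miss capacity it improves both the tolerance and the exponent by unbounded factors. The Perron root that governs the inside of the trap also limits what any cache can do to keep the engine out of it.

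## Appendix A: Proofs

We use the finite renewal theorem [15]. Let $q_1,\dots,q_K>0$ sum to 1, let $u_0=1$, and let $u_n=\sum_{k\le\min(n,K)}q_ku_{n-k}$. Then $q_1^K\le u_n\le1$, and $u_n\to1/\sum_kkq_k$ geometrically. The rate is locally uniform in $q$, because the roots of $1-\sum_kq_kx^k$ other than the simple root 1 lie outside the closed unit disc and move continuously. Below, $u_n$ denotes this sequence for $q_k=a_kz^{-k}$.

Linear programming duality gives
$$\Psi(x)=\max_{\pi\ge0}\Big\{\sum_kx_k\min(c_k,h_k+\pi e_{k-1})-\pi\Big\}. \tag{5}$$
So $\Psi$ is Lipschitz and non-decreasing. Also $\Psi(x)\ge\max(h\cdot x,\ c\cdot x-\sigma)$, and $\Psi(tx)\ge t\Psi(x)$ for $t\ge1$.

The function $\ell$ is lower semicontinuous, homogeneous of degree one and subadditive. If $\ell(b,\mu)\le\alpha$, then $b\le\alpha+2\mu$. For fixed $\alpha$, the largest such $b$ tends to 0 as $\mu\to0$.

### A.1 Rounds and cells

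By (C2), at most $(t+D)/h_{\min}$ requests start in an interval of length $t$, and the same bound holds for completions. Call a session *slow* if one of its tool calls exceeds $\sqrt M$. At any time $O(1)$ requests are in service, and $O(\sqrt M)$ sessions that are not slow are in tool calls.

Give the sessions of a burst nominal arrival times evenly spaced in $(-\lceil yM\rceil,0]$. For an integer $t$, let $f(t)$ be the least integer $\ge\max(t,0)$ by which all requests that joined by $t$ have completed. Then $f$ is non-decreasing, and with $D'=D+1$,
$$\text{a request that joins after }t\text{ starts no earlier than }f(t)-D'. \tag{6}$$
Indeed, if $f(t)>\max(t,0)$, some earlier request completes after $f(t)-1$, and so starts after $f(t)-D'$. Consequently, if $Q$ requests are pending at $t\ge0$,
$$h_{\min}Q-O(1)\le f(t)-t\le c_{\max}Q+O(1). \tag{7}$$

The *footprint* of a set of requests is the sum of their sizes $e_k$.

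**Lemma 1 (hits and misses under LRU).** *Let a follow-up join at time $t$. It reuses nothing if the pending requests ahead of it have footprint above $M$. For fixed $\delta>0$ and large $M$, it reuses everything if its session is not slow and the requests pending at $t$ have footprint at most $(1-\delta)M$.*

*Proof.* The pending requests ahead are admitted before the follow-up, and their tokens become idle later than its tokens did. If one of its tokens survives until its admission, all of theirs are then in the pool. This proves the first claim.

Suppose one of its tokens is evicted. At that moment its tokens are the oldest idle ones, and an admission needs room. Everything else in the pool, and the request being admitted, comes from requests that were pending at $t$ or completed in $[t-\sqrt M,t]$. The total is at most $(1-\delta)M+O(\sqrt M)<M$, a contradiction. ∎

A *grid of lag $R$* consists of integer markers $t_0\le\dots\le t_R=f(t_0)$, continued by $t_{i+R}=f(t_i)$. Cell $i$ is $(t_i,t_{i+1}]$. Cells congruent modulo $R$ form a *column*. For a burst we take $t_0=-\lceil yM\rceil$.

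Let $Md_i$ be the length of cell $i$, and let $Mb_{i,m}$ be its number of $m$-turn arrivals. Define $x_i$, $\Phi_i$ and the cost by (3) and (4). Sessions present at $t_0$ are *old*. A fixed number of rounds is *regular* if these rounds last $O(M)$, contain $O(M)$ arrivals and meet $o(M)$ slow sessions.

**Lemma 2 (the cell recursion).** *For a cell $i\ge R$ within a fixed number of regular rounds, the following hold.*

*(a) The number of turn-$k$ requests that join in cell $i-R$ is $M(x_{i,k}+x^0_{i,k}+o(1))$, where $x^0$ counts old sessions. We have $\sum_{i,k}x^0_{i,k}\le KN(t_0)/M$, and $x_i^0=o(1)$ for $i\ge KR$.*

*(b) These requests cost $Md_i+O(1)$ in total.*

*(c) If $R=1$, they reuse at most $M+O(1)$ tokens. Hence $d_i\ge\Psi(x_i)-o(1)$.*

*(d) Under LRU, fix $\delta>0$. If $\Phi_i\ge1+\delta$, then $d_i\ge c\cdot x_i-o(1)$. If*
$$\Phi_i+e\cdot(x_{i-R}+x_i)+e_KN(t_0)/M\le1-\delta,$$
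*then $d_i\le h\cdot x_i+c\cdot x^0_i+o(1)$.*

*Proof.* (a) Discard the slow sessions, and the $O(\sqrt M)$ sessions that complete a turn within $\sqrt M+D'$ of a marker. By (6), a request that joins in cell $j$ completes in $[t_{j+R}-D',t_{j+R+1}]$. For each remaining session, the next turn therefore joins in cell $j+R$. A remaining old session is pending at $t_0$, so its further turns join in rounds $0,\dots,K-2$.

(b) These requests are served within $[t_i-D',t_{i+1}]$. During $(t_i,t_{i+1}-D')$ the server is busy and, by (6), serves no others.

(c) All but $O(1)$ of them are pending at $t_i$. The tokens they reuse are then all in the pool.

(d) Consider a follow-up that joins at time $t$ in cell $i-R$. Requests that joined in a cell $j-R$ with $i-R<j<i$ are ahead of it. They start no earlier than $t_j-D'\ge t-D'$, so all but $O(1)$ are pending at $t$. Conversely, a request pending at $t$ is either old or joined in a cell $j-R$ with $i-R\le j\le i$. Apply Lemma 1 together with (a) and (b). ∎

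The proof also gives two counts. All but $O(1)$ arrivals of a round are present at its end. All but $o(M)$ of the sessions present during round $n$ are old or arrived in rounds $n-K,\dots,n$.

### A.2 The input, and very large or small backlogs

A *window* is an interval $[s,s+AM]$, where $s$ is an integer and $A$ is a fixed integer. Call a session with arrival time $t$ and total tool time $Z$ *live* on $[t,t+Z+2Kc_{\max}CM]$. For large $M$, every session present at a time before $\tau$ is live then. This is because each of its requests joined a queue of at most $CM$ requests.

**Lemma 3 (input).** *Fix $A$, $C$, $\alpha\ge0$ and an integer $n$.*

*(a) With probability at least $1-\exp(-\alpha M+o(M))$, any $n$ disjoint intervals with integer endpoints in a given window have total cost at most $\alpha$.*

*(b) Call a window* crowded *if more than $\epsilon_MM$ slow sessions are live in it. There is a sequence $\epsilon_M\to0$ for which the probability of this is superexponentially small in $M$.*

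*Proof.* (a) If $X$ is Poisson with mean $\mu$, Chernoff's bound gives $P(\ell(X,\mu)\ge t)\le\mathrm e^{-t}$. For a fixed family of intervals, $M$ times the cost is thus dominated by a sum of $nK$ independent unit exponentials. There are polynomially many families.

(b) The count is Poisson with mean at most $\lambda E[(Z+O(M))\mathbf 1_{\rm slow}]$. This is at most $\delta_MM$ for some positive $\delta_M\to0$. Take $\epsilon_M=|\log\delta_M|^{-1/2}$ and use the tail bound $(\mathrm e\delta_M/\epsilon_M)^{\epsilon_MM}$. ∎

Put $\epsilon_1=(\rho-1)/(8W_K)$. Call the input *steady after $t$* if the following holds for every $s\ge0$. The arrivals in $(t,t+s]$ bring all-miss work at least $(1+\rho)s/2-M$, and at most $M+\epsilon_1s$ of them are slow. By the strong law, this has probability tending to 1.

For a burst, call the input *typical* if, for the constant $A$ in use:

- every interval in $[t_0,AM]$ has $\lambda p_m\cdot\text{length}+o(M)$ arrivals with $m$ turns;
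- $o(M)$ of these arrivals are slow;
- the input is steady after every $t\in[0,AM]$.

The strong law again makes the input typical with high probability. On typical input, (7) shows that any fixed number of rounds is regular, once $A$ is large enough.

**Lemma 4 (no return).** *Let $\rho>1$. There is a constant $C_0$ such that the following holds for large $M$ and every policy. If at least $C_0M$ sessions that are not slow are present at $t$, and the input is steady after $t$, then more than $\epsilon_1s$ requests are pending at $t+s$, for all $s\ge0$.*

*Proof.* Put $C_1=8\sigma/((\rho-1)h_{\min})$ and $l=C_1h_{\min}M/2$. Suppose at least $C_1M$ requests are pending throughout $[t,t+s)$. A request that joins in $(t,t+s]$ then takes longer than $l$ to complete.

Split $(t,t+s]$ into intervals of length at most $l$. Requests that complete in one interval were all pending at its start, so together they save at most $\sigma M$. The turns completed in $(t,t+s]$ therefore have all-miss work at most
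$$s+D+\sigma M(1+s/l)=s+D+\sigma M+(\rho-1)s/4 .$$

Consider the given $C_0M$ sessions and the later arrivals. Their uncompleted turns have all-miss work at least
$$(h_{\min}C_0-1-\sigma)M-D+(\rho-1)s/4 .$$
Each session accounts for at most $W_K$ of this, and at most $M+\epsilon_1s+O(\sqrt M)$ of them are in tool calls. For large $C_0$, at least $2C_1M+\epsilon_1s$ requests are thus pending at $t+s$. So there is no first time at which fewer than $C_1M$ are pending, and the bound holds for all $s$. ∎

**Lemma 5 (draining).** *There is $\epsilon_0>0$ with the following property. On typical input, suppose $N(t)\le\epsilon_0M$ at a time $t=O(M)$, and evictions follow LRU from then on. Then the engine heals.*

*Proof.* While $N\le M/(2e_K)$, Lemma 1 shows that all follow-ups of later arrivals hit, apart from those of slow sessions. If the server is busy during such an interval $[t,t+s]$, with $s=O(M)$, then
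$$s\le W_K\epsilon_0M+\rho_hs+o(M).$$
Hence $s\le2W_K\epsilon_0M/(1-\rho_h)$. For small $\epsilon_0$, too few sessions arrive in that time for $N$ to reach $M/(2e_K)$. So the server idles first. ∎

### A.3 Plans and sample paths

In both kinds of plan, $w_i\ge h\cdot x_i$, and $w_i$ is non-decreasing in all the arrivals. Splitting every cell of an LRU plan into the same number of equal parts gives an LRU plan with the same cost, since no $\Phi$ decreases. A cell has *mean arrivals* if $b_{i,m}=\lambda p_md_i$ for all $m$.

**Lemma 6 (modifying plans).**

*(a) For either kind of plan and $y>0$, $I(0+)\le I(y)+y\,\ell(2/c_1,\lambda p_K)$.*

*(b) There is a constant $B_0$, bounded as $\rho\downarrow1$, such that a finite LRU plan whose last round has arrivals at least $B_0$ extends to an escaping plan at no cost.*

*(c) Given $\alpha\ge0$ and $\epsilon,\delta>0$, there is an $L$ with the following property. If an LRU plan has cost at most $\alpha$, and each of its rounds $1,\dots,L$ lasts at least $\epsilon$, then some escaping LRU plan has the same seed and cost at most $\alpha+\delta$. If $\alpha=0$ and $\lambda'>\lambda$ is given, $L$ can be chosen so that some escaping plan with the same seed has cost zero at rate $\lambda'$.*

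*Proof.* (a) Prefix $j$ rounds whose cells have $2^{-j},\dots,2^{-1}$ times the durations of the seed cells. Give each new cell $K$-turn arrivals equal to $2/c_1$ times its duration. Their first turns fill the next cell of the column. The added cost is at most $y\,\ell(2/c_1,\lambda p_K)$. Let $j\to\infty$.

(b) Halve all cells, and continue with $d_i=w_i$ and mean arrivals. Let $\beta_{r,j}$ be the arrivals in column $r$, $j$ rounds after the last given round. Put $\kappa=\min(1,a_1\inf_nu_n)$ and $B_0=3/(e_1\kappa)$. We claim that
$$\beta_{r,j}\ge a_1z^{j-1}u_{j-1}\,\beta_{r,0}\qquad(j\ge1).$$
For $j=1$ this follows from the first turns alone.

For a cell in round $j\ge2$, the sum $\Phi$ covers every column but one. It therefore covers at least half of each original column. By induction, first turns alone give $\Phi\ge e_1\kappa B_0/2>1$. Hence $\beta_{r,j}\ge\sum_{k\le\min(j-1,K)}a_k\beta_{r,j-k}$, which proves the claim. So the plan escapes. The bound $u_n\ge(a_1/z)^K$ keeps $B_0$ bounded as $\rho\downarrow1$.

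(c) First note that for $0\le t\le1$,
$$\ell(b,\mathrm e^{-t}\mu)\le2\ell(b,\mu)+3t^2\mu. \tag{8}$$
To see this, put $\omega=\mathrm e^{\theta/2}-1$. Then
$$\theta b-\mathrm e^{-t}\mu(\mathrm e^\theta-1)=2\big(\tfrac\theta2b-\mu\omega\big)+\mu\big(2(1-\mathrm e^{-t})\omega-\mathrm e^{-t}\omega^2\big),$$
and the last bracket is at most $\mathrm e^t(1-\mathrm e^{-t})^2\le3t^2$.

By (b) we may assume that every round has arrivals below $B_0$. Each round after round 0 then lasts at most $W_KB_0$. Take $L=q^2$. Some stretch of rounds $n_1+1,\dots,n_1+q$ costs at most $\alpha/q$. Cut the plan after this stretch, and put
$$\Gamma=3\max\big(1,B_0/(\lambda\epsilon)\big),\qquad \chi=q^{-1}\log\Gamma,\qquad g_n=\exp(\chi(n-n_1)^+).$$

In round $n$, multiply the arrivals by $g_n$ and the durations by $g_{n-K}$. Each $x_i$ in that round grows by a factor of at least $g_{n-K}$, and no $\Phi_i$ decreases. So the result is a plan with the same seed. For $q\ge K\log\Gamma$, (8) bounds the new cost of the stretch by
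$$\Gamma\big(2\alpha/q+3K^2\chi^2\lambda W_KB_0\,q\big)=O(1/q).$$
The last round now lasts at least $\Gamma\epsilon/3\ge B_0/\lambda$. Raise any of its arrivals that lie below their means up to the means, which costs nothing, and apply (b).

For the last assertion, take $n_1=0$ and $\chi=K^{-1}\log(\lambda'/\lambda)$ instead. The modified plan has cost zero at rate $\lambda'$. Its last duration tends to infinity with $L$, so we can finish in the same way at rate $\lambda'$. ∎

**Lemma 7 (the engine follows a plan).** *Take either an escaping LRU plan and the LRU policy, or an escaping universal plan and any policy. Let the seed be at most $y>0$.*

*(a) If the cost is zero, a burst of size $y$ traps the engine on typical input.*

*(b) If the cost is $\alpha<\infty$ and the policy is online, then for every $\delta>0$, with high probability,*
$$M^{-1}\log\tau\le\alpha+y\,\ell(3/c_1,\lambda)+\delta .$$

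*Proof.* (a) Cut the plan at a round with arrivals above $C_0+1$. Choose the cells of round 0 at least as long as planned, up to rounding. We show by induction that each actual duration and arrival count is at least its planned value minus $o(1)$. For durations, use Lemma 2 and the strictness of the condition $\Phi_i>1$. For arrivals, use typicality and $b_{i,m}\le\lambda p_md_i$. Lemma 4 then applies at the end of the last round.

The server cannot have idled earlier. If it had, that round would have ended within one second, with $o(M)$ sessions present. By (7), each of the finitely many later rounds would also end with $o(M)$ sessions.

(b) Cut the plan at a round with arrivals above $C+1$. Shrink all its durations by a factor slightly below 1, keeping the arrivals. This raises the cost by an arbitrarily small amount. Below, $d_i$ and $b_{i,m}$ are the resulting planned values.

Fix a window $[s,s+AM]$ and condition on the history up to $s$. Let $F$ be the event that $\tau\le s+AM$ or the window is crowded. Put $t_0=s+\lceil yM\rceil$. Let $E_{-1}$ be the event that at least $3yM/c_1$ sessions arrive in $(s,t_0]$. On $E_{-1}$ we have $f(t_0)-t_0\ge yM$, and we set $t_i=t_0+\sum_{j<i}\lfloor d_jM\rfloor$ for $i<R$. All markers are stopping times. By (7), we can choose $A$ so that, outside $F$, the planned number of rounds lies in the window and is regular.

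Let $E_i$ be the event that:

- cell $i$ lasts at least $\lfloor d_iM\rfloor$; and
- the $\lfloor d_iM\rfloor$ seconds after $t_i$ contain at least $b_{i,m}M$ arrivals with $m$ turns, for each $m$.

This event is determined by time $t_{i+1}$. Given the history at $t_i$, its second condition has probability
$$P_i=\exp\Big(-M\sum_m\ell(b_{i,m},\lambda p_md_i)+o(M)\Big).$$
Outside $F$, its first condition follows from the earlier events, by Lemma 2 and the slack in the durations. Therefore
$$P(E_{-1}\cap\dots\cap E_i)\ge P_i\,P(E_{-1}\cap\dots\cap E_{i-1})-P(F).$$

All the events together imply $F$, because the last round then ends with more than $CM$ sessions. So $P(F)$ is at least a constant times $P(E_{-1})\prod_iP_i$. With the shrinking chosen small enough,
$$P(F)\ge\exp\big(-(\alpha+y\,\ell(3/c_1,\lambda)+\delta/3)M\big),$$
whatever the history. Among $\exp((\alpha+y\,\ell(3/c_1,\lambda)+2\delta/3)M)$ consecutive windows, one of the events $F$ occurs with high probability. By Lemma 3(b), with high probability none of these windows is crowded. ∎

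**Lemma 8 (an LRU path yields a plan).** *Fix $\alpha,\epsilon,y\ge0$, $\delta>0$ and $L$, with $\vartheta=e_K(\epsilon+2K\delta)<1/2$. The following holds for all large $R$.*

*Take LRU sample paths with $M\to\infty$, each with a lag-$R$ grid whose round 0 is split evenly. Assume either that the grid starts a burst of size $y$, or that $t_0\ge0$ and $N(t_0)\le\epsilon M$. Assume that $L$ rounds are regular and that their cell variables converge to a limit of cost at most $\alpha$.*

*Then this limit, divided by $1-2\vartheta$, forms the last $L$ rounds of a finite LRU plan of cost at most $\alpha/(1-2\vartheta)$. The seed is $y/(1-2\vartheta)$ in the first case. It is at most $C_2\epsilon/(1-2\vartheta)$ in the second, where $C_2=(K+1)c_{\max}/(\lambda p_Kh_{\min})$.*

*Proof.* Pass to a subsequence on which $x^0$ also converges, and work with the limits. By the cost bound, a cell of duration $d$ has arrivals at most $\omega(d)$, where $\omega(0+)=0$ and $\omega$ does not depend on $R$. At most $d/h_{\min}$ follow-ups join in it. Lemma 2(b) gives
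$$d_{i+R}\le c_{\max}\big(\omega(d_i)+d_i/h_{\min}\big).$$
Cells of round 0 last $O(1/R)$. So for large $R$ every cell has arrivals at most $\delta$, and hence $e\cdot x_i\le Ke_K\delta$.

Put $g_i=c\cdot x_i^0$ for $i\ge R$. Lemma 2 gives $d_i\le c\cdot x_i+g_i$ always, and $d_i\le h\cdot x_i+g_i$ if $\Phi_i<1-\vartheta$. After division by $1-2\vartheta$, every cell that had $\Phi_i\ge1-\vartheta$ has $\Phi_i>1$. For a burst $g=0$, and we are done.

In the second case, also put $g_i=d_i$ for $i<R$. Then $g$ is supported on the first $K$ rounds, and $\sum_ig_i\le(K+1)c_{\max}\epsilon$. Before dividing, prefix one round with mean arrivals, in which column $r$ lasts
$$(\lambda p_Kh_{\min})^{-1}\sum_{n<K}g_{r+nR}.$$
Its $K$-turn sessions add at least $g_i$ to the work of each cell $i<KR$. The result is a plan with the stated seed. ∎

### A.4 Proof of Theorem 1

*Part (b).* For small $y$, recursion (1) is the all-hit recursion, which is bounded because $\rho_h<1$. So $y^*>0$.

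Let $S_n=\sum_ka_k\Delta_{n-k}-\Delta_n$ be the saving in round $n\ge1$. Only turns $k\le n$ occur in that round, so $0\le S_n\le\sigma_n$, where $\sigma_1=0$. Solving the linear recursion gives
$$z^{-n}\Delta_n=yu_n-\sum_{j=1}^nz^{-j}S_ju_{n-j}\ \longrightarrow\ u_\infty\Big(y-\sum_jz^{-j}S_j\Big).$$
Hence $(\Delta_n)$ is unbounded if $y$ exceeds $\bar y=\sum_j\sigma_jz^{-j}$. This proves (2).

Now solve the linear recursion with $y=\bar y$ and $S_j=\sigma_j$. The solution is
$$\bar\Delta_n=\sum_{j=1}^n\sigma_jz^{n-j}(u_n-u_{n-j})+u_n\sum_{j>n}\sigma_jz^{n-j}.$$
For $z$ near 1, the first sum is bounded uniformly in $n$ and $z$, by the geometric convergence of $u_n$. The second term lies between two positive multiples of $1/(z-1)$. So for $z$ near 1 the sequence $\bar\Delta$ is bounded, and it never falls below $1/(\lambda p_Ke_1)$.

Each follow-up turn $k\le\min(n,K)$ then has enough tokens to fill the pool by itself. The optimal saving in round $n$ is thus exactly $\sigma_n$, so $\bar\Delta$ solves (1) and $y^*=\bar y$. Finally, differentiating the Perron equation gives $z-1\sim(\rho-1)/\bar k$.

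*Part (a), trapping.* For $y>y^*$, the durations $\Delta_n$ with mean arrivals form an escaping universal plan of cost zero. Apply Lemma 7(a).

*The recursion tends to zero for $y<y^*$.* Choose $y'\in(y,y^*)$, with solution $\Delta'_n\le B$, and put $\phi=y/y'$. Let $\pi_n$ attain the maximum (5) for $\Delta_n$, and put
$$a_{n,k}=\lambda G_k\min(c_k,h_k+\pi_ne_{k-1}).$$
These coefficients are bounded below by some $\underline a\in(0,1]$. The differences $Y_n=\phi\Delta'_n-\Delta_n$ satisfy $Y_0=0$ and
$$Y_n\ge\sum_ka_{n,k}Y_{n-k}+(1-\phi)\pi_n .$$

Let $\Gamma(n,j)$ be the response of this linear recursion to a unit impulse at $j$. Then $\Gamma(n,j)\ge\underline a\Delta_n/B$ for $j\le n<j+K$. This extends to all $n\ge j$ by induction, since $\Delta_n\le\sum_ka_{n,k}\Delta_{n-k}$. Hence
$$B\ge Y_n\ge(1-\phi)\,\frac{\underline a\,\Delta_n}{B}\sum_{j\le n}\pi_j .$$

Call round $n$ *tight* if $\sum_k\lambda G_ke_{k-1}\Delta_{n-k}>1$. In a tight round, $\pi_n\ge\min_ks_k$ and $\Delta_n\ge h_{\min}/e_K$. So there are only finitely many tight rounds. After the last one, (1) is the all-hit recursion, and $\Delta_n\to0$.

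*The compartment rule.* Given a grid of lag $R$, the rule is as follows.

1. Admit each request when its service starts.
2. Keep the tokens of a completed turn in a buffer for up to $\sqrt M$ seconds.
3. If the follow-up joins within that time, in cell $i$, move its tokens to compartment $i$. This compartment holds $M/(R+2)$ tokens and drops those of least $s_k$ when overfull.

Compartment $i$ is empty by the end of cell $i+R$, so at most $R+1$ compartments are in use. The buffer and the running requests need $O(\sqrt M)$ tokens, so everything fits. The rule is online. Each compartment solves its own knapsack problem up to $o(M)$ tokens, since only $O(1)$ requests start in the cell in which they joined.

*Part (a), healing.* Choose $R$ with $y(R+2)/R<y^*$. Split the burst evenly and use the compartment rule. By Lemma 2,
$$(R+2)d_i=\Psi\big((R+2)x_i\big)+o(1).$$
On typical input, each column multiplied by $R+2$ thus follows (1) from the seed $y(R+2)/R$. After a fixed number of rounds, $N\le\epsilon_0M$. Switch to LRU and apply Lemma 5. ∎

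### A.5 Proof of Theorem 2

*Finiteness.* By Lemma 6(b), $y_{\rm LRU}\le B_0/\lambda$. By Lemma 6(a), $I_{\rm LRU}\le(B_0/\lambda)\,\ell(2/c_1,\lambda p_K)$. Both bounds stay bounded as $\rho\downarrow1$.

*Positivity.* Let $\eta>0$ solve $\lambda(E\mathrm e^{\eta H_T}-1)=\eta$. It exists because $\rho_h<1$. For an LRU plan, let
$$U_j=\sum_{i\le j}\Big(\sum_mH_mb_{i,m}-h\cdot x_i\Big).$$
This is the all-hit work that arrivals through cell $j$ leave to later cells. In an escaping plan there is a first index $j^*$ with $\sum_{j^*<i\le j^*+R}e\cdot x_i>1$. Every cell $i\le j^*$ has $\Phi_i\le1$. Taking $\theta=\eta H_m$ in (4) therefore gives
$$\text{cost}\ge\eta\,(U_j-\text{seed})\qquad(j\le j^*). \tag{9}$$
Since $U_{j^*}\ge\min_kh_k/e_k$, both $y_{\rm LRU}$ and $I_{\rm LRU}$ are positive.

*Part (a).* Trapping is Lemma 7(a). Now let $y<y_{\rm LRU}(\lambda')$ for some $\lambda'>\lambda$. In Lemma 8, take $\epsilon=0$ and $\delta$ so small that $y/(1-2\vartheta)<y_{\rm LRU}(\lambda')$. Take $L$ from the last assertion of Lemma 6(c), for rounds lasting at least $h_{\min}\epsilon_0$.

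Suppose that, along a sequence of typical inputs, $N>\epsilon_0M$ at the start of each of rounds $1,\dots,L$. A subsequential limit of the cell variables has cost zero. By (7), each of these rounds lasts at least $h_{\min}\epsilon_0$ in the limit. Lemmas 8 and 6(c) then give an escaping plan of cost zero at rate $\lambda'$, with seed below $y_{\rm LRU}(\lambda')$. This is impossible. So $N$ falls to $\epsilon_0M$, and Lemma 5 applies. The last sentence of (a) holds because a monotone function has at most countably many jumps.

*Part (b).* The upper bound on $\tau$ is Lemma 7(b), with $y\downarrow0$.

For the lower bound, fix $0<\alpha'<\alpha<I_{\rm LRU}$. Choose the remaining constants in the following order.

1. Take $\epsilon<1$ and $\delta$ so small that $I_{\rm LRU}(C_2\epsilon/(1-2\vartheta))>\alpha/(1-2\vartheta)$.
2. Take $L$ from Lemma 6(c), for cost $\alpha/(1-2\vartheta)$, rounds lasting at least $h_{\min}\epsilon$, and extra cost below the gap in step 1.
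3. Take $R$ from Lemma 8, valid for any number of rounds up to $L$.

Let $C\ge1+(K+1)B_0$ and $A\ge2Lc_{\max}C$. By Lemma 3, with high probability every window that starts before $\exp(\alpha'M)$ is uncrowded, and any $LR$ disjoint intervals in it cost at most $\alpha$.

Suppose that, for a sequence $M\to\infty$, some such input has $\tau\le\exp(\alpha'M)$. Let $t_0$ be the last integer before $\tau$ with $N(t_0)\le\epsilon M$. By the cost bound, one second contains $o(M)$ arrivals, so $N(t_0)=\epsilon M+o(M)$. Follow the evenly split grid from $t_0$ for $L$ rounds, stopping early after the round that contains $\tau$. These rounds are regular. Along a subsequence their number is constant and their cell variables converge, to a limit of cost at most $\alpha$. Lemma 8 turns this limit into a plan.

If one of the rounds contains $\tau$, then one of the last $K+1$ rounds has arrivals at least $(C-1)/(K+1)\ge B_0$, and Lemma 6(b) applies. Otherwise, by (7), all $L$ rounds last at least $h_{\min}\epsilon$, and Lemma 6(c) applies. In both cases we obtain an escaping plan that contradicts step 1.

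*Part (c), upper bound near $\lambda_{\rm hit}$.* From here on, $o(1)$ refers to $\lambda\uparrow\lambda_{\rm hit}$. Taylor expansion gives $\eta\sim2(1-\rho_h)/v_h$. Put $\bar e=\sum_kG_ke_k$.

Consider the lag-1 plan with $d_n=h\cdot x_n$ and $b_{n,m}=\lambda p_m\mathrm e^{\eta H_m}d_n$. Its cost through round $n$ is exactly $\eta(U_n-\text{seed})$. Its durations obey a renewal recursion whose coefficients sum to $\lambda E[H_T\mathrm e^{\eta H_T}]$. This sum exceeds 1 and tends to 1. So $d_{n+1}/d_n$ converges to a Perron root that exceeds 1 and is $1+o(1)$.

Given a level $d^\circ$, we can therefore take an arbitrarily small seed and stop when the last $K+1$ durations lie in $[d^\circ,(1+o(1))d^\circ]$. Then $U_n=(1+o(1))\bar k_hd^\circ$, so
$$\text{cost}\le(1+o(1))\,\eta\,\bar k_h\,d^\circ. \tag{10}$$

Take $d^\circ=(1+\delta)/(\lambda\bar e)$. Split the cells into $R$ parts, with $(1-1/R)(1+\delta)>1$. Continue with $d_i=w_i$ and mean arrivals. By induction, every new cell has $\Phi_i>1$, and every new round lasts at least $\rho$ times the shortest of the previous $K$. So the plan escapes. Letting $\delta\downarrow0$ gives $I_{\rm LRU}\le(1+o(1))\eta\bar k_h/(\lambda\bar e)$.

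*Part (c), lower bound.* Take escaping plans with seed $o(1)$ and cost at most $I_{\rm LRU}+o(\eta)$. By (9), $U_j\le U:=I_{\rm LRU}/\eta+o(1)$ for $j\le j^*$. The upper bound shows that $U=O(1)$.

Group the cells into blocks of $R$, with block 0 ending at cell $j^*$. Cells of negative index are empty. Denote block sums by $\hat d_n$, $\hat b_n$ and $\hat x_n$. For $n\le0$,
$$\hat d_n\le h\cdot\hat x_n+o(1)=O(1).$$
Since the cost is $o(1)$, we also have $\hat b_{n,m}\le\lambda p_m\hat d_n+o(1)$. Fix $J$. For $-J<n\le0$,
$$\hat d_n\le\sum_{k:\,n-k>-J}\lambda_{\rm hit}h_kG_k\,\hat d_{n-k}+g_n+o(1).$$
Here $g_n$ is the work left by arrivals up to block $-J$. It is supported on the first $K$ indices and sums to at most $U$.

The renewal theorem gives $\hat d_n\le U(1/\bar k_h+\delta_J)+o(1)$ for $-K<n\le0$, where $\delta_J\to0$ as $J\to\infty$. Hence
$$1<e\cdot\hat x_1\le\lambda\bar e\,U(1/\bar k_h+\delta_J)+o(1).$$
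Let $\lambda\uparrow\lambda_{\rm hit}$, and then $J\to\infty$. ∎

### A.6 Proof of Theorem 3

*Part (a)* is Lemma 7(b) for universal plans. The plan in part (b) below shows that $I^*<\infty$. So with high probability $\tau$ falls in an uncrowded window. By the strong Markov property, the input is also steady after $\tau$ with high probability. Lemma 4 then shows that the server never idles after $\tau$, if $C>C_0$.

*Part (c).* The plan leading to (10) is also a universal plan. Take $d^\circ=(1+\delta)/(\lambda\sum_kG_ke_{k-1})$. At this level at least $\delta$ tokens must be recomputed. So for $\rho_h$ near 1,
$$\Psi\big((\lambda G_kd^\circ)_k\big)\ge\rho_hd^\circ+\delta\min_ks_k>d^\circ .$$
Since $\Psi(tx)\ge t\Psi(x)$ for $t\ge1$, the continuation with mean arrivals escapes. Compare (10) with Theorem 2(c), and let $\delta\downarrow0$.

*Part (b), upper bound.* Put $\Lambda=\log(1/(\rho-1))$ and $n_1=\lceil(\rho+1)\bar k/(\rho-1)\rceil$. Take a seed $K\sigma/(\bar k\lambda p_Kh_{\min})$ with mean arrivals. For $n\ge1$, set
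$$d_n=\frac{n\sigma}{\bar k},\qquad b_{n,m}=\lambda p_m\Big(d_n+\frac{2\sigma}{v}W_m\mathbf 1\{n\le n_1\}\Big).$$
We check that $d_n\le\Psi(x_n)$, using $\Psi(x)\ge\max(h\cdot x,\ c\cdot x-\sigma)$.

- For $n\le K$, the sessions of the seed round supply enough work.
- For $K<n\le n_1$, we have $c\cdot x_n=\rho(d_n-\sigma)+2\rho\sigma\ge d_n+\sigma$.
- For $n>\max(K,n_1)$, we have $c\cdot x_n\ge\rho(d_n-\sigma)\ge d_n+\sigma$.

So this is an escaping universal plan. Since $\ell(\mu+t,\mu)\le t^2/(2\mu)$, each round $1\le n\le n_1$ costs at most $2\rho\sigma\bar k/(vn)$. Lemma 6(a) gives
$$I^*\le(2\sigma\bar k/v)\Lambda+O(1)\qquad(\rho\downarrow1).$$

*Part (b), the policy.* Fix $R$ and $J>K$, and run the compartment rule in epochs of $J$ rounds. An epoch starts at an integer time with $Q>0$ requests pending. It empties the compartments and starts a new grid. The first $R-1$ cells of this grid have length $\lfloor Qh_{\min}/(2R)\rfloor$, truncated at the end of the round. The next epoch starts when this one ends or, if nothing is then pending, at the next integer time with a pending request.

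*Part (b), lower bound.* Fix $\xi\in(0,2\bar k/v)$, and put
$$\gamma=\sigma\xi\,\frac{R}{R+2}\Big(1-\frac KJ\Big),\qquad \alpha=(1-\delta)\gamma\Lambda,\qquad L=\Big\lfloor\frac{\bar k-\xi v/2}{4(\rho-1)}\Big\rfloor,$$
where $0<\delta<1$. We show that, for $\rho$ near 1, $\tau>\exp(\alpha M)$ with high probability. Since $\gamma$ can be made arbitrarily close to $2\sigma\bar k/v$, this proves (b), together with (a) and the upper bound.

Put $y_1=8(\alpha+1)/(\lambda p_K)$. By Lemma 3 and Chernoff's bound, with high probability every window that starts before $\exp(\alpha M)$ has these properties:

- it is uncrowded;
- any $L$ disjoint intervals in it cost at most $\alpha+1$;
- each interval in it with integer endpoints and length at least $y_1M$ has at least half its mean number of $K$-turn arrivals.

Suppose that such an input has $\tau\le\exp(\alpha M)$. Put
$$y_0=\frac{4Ry_1}{h_{\min}}\max\Big(1,\frac{4}{\lambda p_Kc_1}\Big)^J,$$
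which is of order $\Lambda$. Take the last integer time before $\tau$ with $N\le y_0M$. Let $t_0$ be the policy's first round boundary at or after that time.

By (7) and the cost bound, $N(t_0)=O(y_0)M$. In the same way, during the next $L$ rounds both $N/M$ and the elapsed time divided by $M$ stay below a constant that depends on $\rho$. Choose $A$ and $C$ above that constant. These $L$ rounds are then regular and end before $\tau$. Each starts with at least $y_0M-o(M)$ requests pending.

Consider an epoch contained in these rounds. Its first $R$ cells each last at least $y_0h_{\min}/(4R)$, in units of $M$. A cell of duration $d\ge y_1$ is followed in its column by one of duration at least $\lambda p_Kc_1d/4$. So every cell of the epoch lasts at least $y_1$.

For $\rho$ near 1 we have $e_1\lambda p_Ky_1/2\ge1$. The $K$-turn arrivals of any one cell can then fill a compartment with tokens that save $\sigma$ each. Hence each of the epoch's rounds $K,\dots,J-1$ saves at least $\sigma MR/(R+2)-o(M)$.

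Now use the lag-1 grid from $t_0$, and let $MS_n$ be the saving in round $n$, with $S_0=0$. Lemma 2 gives
$$d_n\le c\cdot x_n+g_n-S_n+o(1),\qquad \sum_ng_n=O(y_0),$$
where $g$ accounts for the old sessions and $g_0=d_0$. Define
$$\eta_n=\frac{\xi}{n+y_0},\qquad \theta_{n,m}=\sum_{k\le m}c_k\eta_{n+k}.$$
For $n<L$ and $\rho$ near 1, Taylor expansion and the choice of $L$ give
$$\lambda\sum_mp_m(\mathrm e^{\theta_{n,m}}-1)=\rho\,\eta_n\Big(1-\frac{\bar k-\xi v/2}{n+y_0}+O\big((n+y_0)^{-2}\big)\Big)\le\eta_n .$$

Using $\theta_{n,m}$ in (4), the cost of the $L$ rounds is at least
$$\sum_{n<L}\eta_n(c\cdot x_n-d_n)\ \ge\ \sum_{n<L}\eta_nS_n-O(1)\ \ge\ \gamma\log(L/y_0)-O(1)\ =\ \gamma\Lambda-O(\log\Lambda).$$
The implied constants do not depend on $\rho$. For $\rho$ near 1 this exceeds $\alpha+1$, a contradiction. ∎

### A.7 Proof of Theorem 4

*Linear growth.* A policy for a pool of size $M$ is also a policy for any larger pool $M'$. Fix $M'$ large enough for Lemma 4, and define "slow" and "steady" with $M'$. Consider the event that at least $C_0M'+(1+D)/h_{\min}$ sessions that are not slow arrive in $(t-1,t]$, and that the input is steady after $t$. This event depends only on the input and has positive probability. By ergodicity it almost surely occurs for some integer $t$. Lemma 4 then shows that at least $\epsilon_1t/2$ requests are pending at all large times $t$.

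*The round map.* Parts (a) and (b) of Lemma 2 do not involve the pool size. Apply them with $R=1$ and $t_0=\nu$, using $\nu\to\infty$ in place of $M$ as the scale. By the strong law, almost surely any fixed number of rounds is regular and has mean arrivals up to $o(1)$. As in Lemma 2(c), each round reuses at most $M+O(1)=o(\nu)$ tokens. Thus
$$d_n=\sum_ka_kd_{n-k}+o(1)\qquad(n\ge K).$$
By (7) and linear growth, $d_0,\dots,d_{K-1}$ eventually lie in a fixed compact subset of $(0,\infty)$.

For the exact recursion, the renewal theorem shows that $z^{-n}d_n$ converges to a positive limit, uniformly over such initial values. So for each $\epsilon>0$ there is an $n$ with
$$\big|f^{n+1}(\nu)/f^n(\nu)-z\big|\le\epsilon\quad\text{for all large }\nu .$$

An interval of length $o(\nu)$, located at times of order $\nu$, contains $o(\nu)$ joins. So $f$ maps it to an interval of length $o(\nu)$. Hence $f^n(\nu+1)-f^n(\nu)=o(\nu)$. Every large integer $t$ lies between two such values, and $f$ is monotone. Therefore $f(t)/t\to z$.

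*Sessions.* By (6), a request that joins at $t$ completes between $f(\lceil t\rceil-1)-D'$ and $f(\lceil t\rceil)$, that is, at $zt+o(t)$. Tool times have finite mean, so almost surely those of a session arriving at $t$ are $o(t)$. That session therefore completes turn $k$ at $z^kt+o(t)$.

By the strong law, $\lambda G_kz^{-k}t+o(t)$ turns of index $k$ complete by time $t$, and $\lambda t\sum_mp_mz^{-m}+o(t)$ sessions depart. Subtracting the departures from the arrivals gives the limit of $N(t)/t$. ∎
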